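# A Short Proof of the Bayes Factor Expansion for Chain Event Graph Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chain Event Graphs (CEGs) are often selected by merging two stages at a time and scoring each merge by a Bayes factor. Collazo and Smith (2016, Theorem 1) gave the large-sample form of this score for fixed conjugate Dirichlet priors, random sampling and positive edge probabilities. We derive it from one exact identity, using the concavity of the logarithm and two cancellations. Neither Stirling's formula nor Laplace's method is invoked, and the remainder has an explicit bound. The original statement has the sample size on both sides of a limit. We prove it as an almost sure asymptotic equivalence, and also as an expansion with vanishing error in which the leading coefficient is evaluated at the data. When no unit can visit the two stages more than once in total, we show that no constant leading coefficient makes the error vanish.

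**Keywords:** chain event graph, Bayesian model selection, Bayes factor, Dirichlet prior, learning rate.

## 1 Introduction

A Chain Event Graph describes a discrete process by an event tree whose vertices are grouped into stages with a common transition law (Smith and Anderson (2008)). The number of possible groupings is very large, so searches are usually greedy. The agglomerative algorithm of Freeman and Smith (2011), for instance, repeatedly asks whether two stages should be merged, and answers with a log-posterior Bayes factor (lpBF).

The behaviour of this score is the subject of Theorem 1 of Collazo and Smith (2016). For two stages with $L$ edges each, Dirichlet priors and positive true probabilities, they write

$$
\mathrm{lpBF}\ \xrightarrow{a.s.}\ nB-\frac{L-1}{2}\ln n+A, \tag{1}
$$

where $n$ is the sample size and $A$, $B$ are constants. We take this to be their main theorem, since their criticism of local priors, and hence their case for non-local ones, rests on it.

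Expansions of this type go back to Schwarz (1978). For Dirichlet priors the standard route, and the shortest we know of, applies Stirling's formula to each gamma function in the score and collects terms. Collazo and Smith proceed in this way. So do Zhang et al. (2026, Lemma S.5) for Bayesian networks, with an error bounded in probability. Wolf (1995) had expanded the gamma functions in the analogous test of independence for contingency tables. Slobodianik et al. (2009) obtained strong consistency and a law of the iterated logarithm for the Bayesian score of binary networks.

In this paper we shorten that route in two ways. First, the data change the hyperparameters by integers. The score can therefore be written using *any* solution of $h(z+1)-h(z)=\ln z$, and we may choose one whose growth is visible from its definition. Second, the score is a single linear functional of $h$. Its values on constant and on linear functions replace the collecting of terms.

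Both ingredients have precedents. Our $h$ is built from Gudermann's series. Its construction is the elementary opening step in classical proofs of Stirling's formula (Robbins (1955); Artin (1964, Chapter 3)). The later steps, which identify $h$ with $\ln\Gamma$ up to a constant and evaluate that constant, turn out to be unnecessary here. The alternating form of the score and its expression by sums of logarithms appear in Steck (2008, equations (7) and (9)), who studies large prior weights. Our contribution is to combine these into a short, complete proof of (1).

Section 2 fixes the notation. Section 3 states the result, and Section 4 shows that (1) cannot be read as saying that the difference of its two sides tends to zero. After a brief discussion, the appendices give the proofs.

## 2 Chain Event Graph

### 2.1 CEG Modelling and Learning

Each unit follows a root-to-leaf path in a finite event tree. A CEG $\mathbb C$ partitions the non-leaf vertices into stages $u_i$. All vertices of $u_i$ share a vector $\pi_i$ of edge probabilities. A priori these vectors are independent, with $\pi_i\sim\mathrm{Dirichlet}(\alpha_i)$. The hyperparameters $\alpha_{ij}$ are positive and do not depend on $n$.

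In a complete sample of $n$ units, let $x_{ij}$ count the passages along edge $j$ out of stage $u_i$. A dot in place of an index denotes summation over it. Put $(z)_m=z(z+1)\cdots(z+m-1)$ and $(z)_0=1$. The marginal likelihood is a product over stages, to which $u_i$ contributes the Dirichlet moment

$$
E\Big[\prod_j\pi_{ij}^{x_{ij}}\Big]=\frac{\prod_j(\alpha_{ij})_{x_{ij}}}{(\alpha_{i\cdot})_{x_{i\cdot}}}. \tag{2}
$$

### 2.2 CEG Model Selection Using the Bayes Factor

Let $\mathbb C^+$ be obtained from $\mathbb C$ by merging two stages $u_1,u_2$, each with $L\ge2$ edges. As in Collazo and Smith (2016), the merged stage has hyperparameter $\alpha_1+\alpha_2$, the other stages keep their priors, and the two models are equally probable a priori. Thus

$$
\mathrm{lpBF}=\ln p(x\mid\mathbb C)-\ln p(x\mid\mathbb C^+).
$$

The other stages cancel from this difference. From now on $\alpha$ and $x$ are the $2\times L$ tables belonging to $u_1$ and $u_2$.

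For the limit statements, the units are independent and identically distributed. Let $\phi_{ij}$ be the expected contribution of one unit to $x_{ij}$. If a unit can visit $u_i$ only once, this is the probability that it reaches $u_i$ and takes edge $j$. The true conditional probabilities are $\pi^\dagger_{ij}=\phi_{ij}/\phi_{i\cdot}$.

**Definition 1 (Contrast).** For a positive $2\times L$ table $a$ and a function $f$ of $z>0$, set

$$
\langle f\rangle_a=\sum_{i,j}f(a_{ij})-\sum_i f(a_{i\cdot})-\sum_j f(a_{\cdot j})+f(a_{\cdot\cdot}).
$$

The contrast is linear in $f$. The two cancellations we need are

$$
\langle 1\rangle_a=2L-2-L+1=L-1,\qquad \langle z\rangle_a=0. \tag{3}
$$

## 3 Expanding the Bayes Factor for CEG Model Selection

The following lemma supplies the function that stands in for $\ln\Gamma$.

**Lemma 1.** *There is a function $r$ on $(0,\infty)$, with $0\le r(z)\le 1/(2z)$, such that*

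$$
h(z)=z\ln z-z-\tfrac12\ln z+r(z)
$$

*satisfies $h(z+1)-h(z)=\ln z$.*

*Proof.* Given in Appendix A.

For a positive table $a$ define

$$
B(a)=\langle z\ln z\rangle_a,\qquad A(a,\alpha)=-\tfrac12\langle\ln z\rangle_a-\langle h\rangle_\alpha .
$$

Let $p_n=(\alpha+x)/n$ be the table of posterior hyperparameters divided by the sample size.

**Theorem 1.** *Let $\mathbb C$, $\mathbb C^+$ and their priors be as in Section 2.*

*(i) For every sample of size $n\ge1$,*

$$
\mathrm{lpBF}=nB(p_n)-\frac{L-1}{2}\ln n+A(p_n,\alpha)+R_n,\qquad |R_n|\le\sum_{i,j}\frac1{\alpha_{ij}+x_{ij}}. \tag{4}
$$

*(ii) If the units are independent and identically distributed and all $\phi_{ij}>0$, then almost surely $B(p_n)\to B(\phi)$ and*

$$
\mathrm{lpBF}=nB(p_n)-\frac{L-1}{2}\ln n+A(\phi,\alpha)+o(1). \tag{5}
$$

*(iii) Under the conditions of (ii), whether or not $\pi_1^\dagger=\pi_2^\dagger$,*

$$
\frac{\mathrm{lpBF}}{nB(\phi)-\frac{L-1}{2}\ln n+A(\phi,\alpha)}\ \xrightarrow{a.s.}\ 1. \tag{6}
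$$

*Here $B(\phi)=0$ if $\pi_1^\dagger=\pi_2^\dagger$, and $B(\phi)>0$ otherwise.*

*Proof.* Given in Appendix B.

Written out, the constants are

$$
B(\phi)=\sum_{i,j}\phi_{ij}\ln\frac{\pi^\dagger_{ij}\,(\phi_{1\cdot}+\phi_{2\cdot})}{\phi_{1\cdot}\pi^\dagger_{1j}+\phi_{2\cdot}\pi^\dagger_{2j}},
$$

$$
A(\phi,\alpha)=\frac12\sum_j\ln\Big(\frac1{\phi_{1j}}+\frac1{\phi_{2j}}\Big)-\frac12\ln\Big(\frac1{\phi_{1\cdot}}+\frac1{\phi_{2\cdot}}\Big)-\langle h\rangle_\alpha .
$$

They agree with equation (29) of Collazo and Smith (2016), where the term depending only on $\alpha$ is left unspecified. Part (iii) gives the imbalance that motivates non-local priors. Evidence for separating two different stages grows linearly in $n$, while evidence for merging two identical ones grows like $\frac{L-1}{2}\ln n$.

The moment formula (2) also gives the normalising constant of their pairwise moment prior (their Theorem 4) without an auxiliary lemma. For a positive integer $\tau$, the binomial theorem and the independence of $\pi_1$ and $\pi_2$ yield

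$$
E\sum_j(\pi_{1j}-\pi_{2j})^{2\tau}=\sum_j\sum_{m=0}^{2\tau}(-1)^m\binom{2\tau}{m}\frac{(\alpha_{1j})_{2\tau-m}\,(\alpha_{2j})_m}{(\alpha_{1\cdot})_{2\tau-m}\,(\alpha_{2\cdot})_m}.
$$

Replacing $\alpha$ by $\alpha+x$ gives the posterior constant.

## 4 Why the Leading Coefficient Must Depend on the Data

One might hope to replace $B(p_n)$ by $B(\phi)$ in (5) and keep the error $o(1)$. The original proof makes this replacement between its equations (28) and (29). However, the difference $B(p_n)-B(\phi)$ is multiplied by $n$, and the product need not vanish.

**Proposition 1.** *Assume the conditions of Theorem 1(ii), and that each root-to-leaf path meets $u_1\cup u_2$ at most once. Then there are no constants $A'$, $B'$ for which*

$$
\mathrm{lpBF}-\Big(nB'-\frac{L-1}{2}\ln n+A'\Big)\ \xrightarrow{a.s.}\ 0. \tag{7}
$$

*Proof.* Given in Appendix C.

The path condition holds whenever both stages lie at one level of the tree. An example is the two-variable tree for social status and hospital admission in Figure 3 of Collazo and Smith (2016). There (7) fails for every positive choice of the true probabilities. So the reading (7) of their theorem is false, while the readings (5) and (6) hold under their hypotheses. The proof of Theorem 1 does not use this proposition.

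## 5 Conclusions

The three terms of (1) arise from rescaling one function $h$ inside one contrast. The earlier argument is not long once Stirling's formula for real arguments is granted. The present one removes that prerequisite and the term-by-term algebra, and it replaces an $O(1)$ remainder by an explicit one that tends to zero. The only limit theorem behind (5) is the strong law of large numbers. The law of the iterated logarithm enters once, to pass from (5) to (6) for identical stages, a step the original proof does not address.

Parts (i) and (ii) extend with the same proof to merging $k$ stages at once, with hyperparameters again added. The tables then have $k$ rows, and $L-1$ is replaced by $\langle1\rangle_a=(k-1)(L-1)$.

## Appendix A: Proof of Lemma 1

Let

$$
\delta(z)=\int_0^1\ln(z+t)\,dt-\frac{\ln z+\ln(z+1)}2
$$

be the area between the logarithm and its chord over $[z,z+1]$. By concavity, $\delta(z)\ge0$, $\ln(z+t)\le\ln z+t/z$ and $\ln(z+1)\ge\ln z+1/(z+1)$. Hence

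$$
0\le\delta(z)\le\frac1{2z}-\frac1{2(z+1)}.
$$

The upper bound telescopes, so $r(z)=\sum_{k\ge0}\delta(z+k)$ lies in $[0,1/(2z)]$. Since $z\ln z-z$ is a primitive of $\ln z$ and $r(z+1)-r(z)=-\delta(z)$,

$$
h(z+1)-h(z)=\int_0^1\ln(z+t)\,dt-\frac{\ln(z+1)-\ln z}2-\delta(z)=\ln z. \qquad\square
$$

## Appendix B: Proof of Theorem 1

**(i)** By Lemma 1, $\ln\big((z)_m\big)=h(z+m)-h(z)$. Apply this to (2). The stages $u_1,u_2$ supply the cells and row totals of the contrast, and the merged stage supplies the column totals and grand total. Thus

$$
\mathrm{lpBF}=\langle h\rangle_{\alpha+x}-\langle h\rangle_\alpha=\langle h(nz)\rangle_{p_n}-\langle h\rangle_\alpha .
$$

By the definition of $h$,

$$
h(nz)=n\,z\ln z+(n\ln n-n)\,z-\tfrac12\ln n-\tfrac12\ln z+r(nz).
$$

Taking the contrast at $p_n$ and using (3) gives (4), with $R_n=\langle r\rangle_{\alpha+x}$. Now $0\le r(z)\le1/(2z)$, and each total is at least as large as any of its cells. So the terms added in $R_n$ sum to at most $\sum_{i,j}1/(\alpha_{ij}+x_{ij})$, and so do the terms subtracted. This proves the bound.

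**(ii)** By the strong law of large numbers, $p_n\to\phi$ almost surely. In particular each $x_{ij}\to\infty$, so $R_n\to0$. The functions $B$ and $A(\cdot,\alpha)$ are continuous at the positive table $\phi$, and the claim follows from (4).

**(iii)** For a positive table $a$, let $e=e(a)$ be the table with entries $e_{ij}=a_{i\cdot}a_{\cdot j}/a_{\cdot\cdot}$. It has the same total as $a$, and $B(a)=\sum a_{ij}\ln(a_{ij}/e_{ij})$. The inequalities $2(1-t^{-1/2})\le\ln t\le t-1$ therefore give the familiar bounds

$$
\sum_{i,j}\big(\sqrt{a_{ij}}-\sqrt{e_{ij}}\big)^2\le B(a)\le\sum_{i,j}\frac{(a_{ij}-e_{ij})^2}{e_{ij}}. \tag{8}
$$

Note that $e(\phi)=\phi$ exactly when $\pi_1^\dagger=\pi_2^\dagger$.

If $\pi_1^\dagger\ne\pi_2^\dagger$, then $B(\phi)>0$ by (8), and (6) follows on dividing (5) by $n$.

If $\pi_1^\dagger=\pi_2^\dagger$, the smooth map $a\mapsto a-e(a)$ vanishes at $\phi$. So (8) gives $B(\phi)=0$ and $B(p_n)=O(\|p_n-\phi\|^2)$. By the law of the iterated logarithm (Hartman and Wintner (1941)), a sum of $n$ bounded, independent, identically distributed variables differs from its mean by $O(\sqrt{n\ln\ln n})$ almost surely. Applying this to each $x_{ij}$ gives $nB(p_n)=O(\ln\ln n)$. Now (6) follows on dividing (5) by $\ln n$. $\square$

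## Appendix C: Proof of Proposition 1

Suppose that (7) holds. By the path condition, the count table $Y$ of a single unit has at most one non-zero entry, which equals 1. That entry is in cell $(i,j)$ with probability $\phi_{ij}>0$.

*Case $\pi_1^\dagger\ne\pi_2^\dagger$.* By (7), the change in lpBF from $n$ to $n+1$ units tends to $B'$ almost surely. If unit $n+1$ falls in cell $(i,j)$, then by (2) this change equals $\ln\big(p_{n,ij}/e_{ij}(p_n)\big)$. Almost surely every cell occurs infinitely often and $p_n\to\phi$. Hence $\phi_{ij}=\exp(B')\,e_{ij}(\phi)$ for all $i,j$. Summing over the cells gives $B'=0$, so $\phi=e(\phi)$, a contradiction.

*Case $\pi_1^\dagger=\pi_2^\dagger$.* Comparing (5) and (7) shows that $B'=B(\phi)=0$ and that $nB(p_n)$ tends almost surely to a constant $c$. Put

$$
g(a)=\sqrt{a_{11}}-\sqrt{a_{1\cdot}a_{\cdot1}/a_{\cdot\cdot}}\,.
$$

Then $g(\phi)=0$, and $nB(p_n)\ge n\,g(p_n)^2$ by (8). By the central limit theorem and the delta method, $\sqrt n\,g(p_n)$ converges in law to a centred normal variable with variance $\mathrm{Var}(\nabla g(\phi)\cdot Y)$. This variance is positive, because $\partial g/\partial a_{12}<0<\partial g/\partial a_{22}$ and both cells have positive probability. Therefore $\liminf_n P\big(nB(p_n)>c+1\big)>0$, which contradicts $nB(p_n)\to c$. $\square$
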